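# Evolving Aspirations Revisited: A Short Proof When Cooperation Maximizes Total Payoff, and a Counterexample

Claude

*Autonomous unpublished manuscript*

Karandikar, Mookherjee, Ray and Vega-Redondo state that two satisficing players with slowly moving aspirations and rare trembles cooperate almost all the time, in a class of 2×2 games that contains every symmetric Prisoner's Dilemma. In that generality the theorem is false. We exhibit a Prisoner's Dilemma with a very large temptation payoff, and admissible rules for inertia and trembles, in which the long run weight on cooperation tends to zero. We give a short, self-contained proof of the theorem under one added hypothesis: mutual cooperation maximizes the sum of the payoffs. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

Two players meet repeatedly in a symmetric 2×2 game. Mutual cooperation pays each of them $\sigma$, mutual defection pays each $\delta$, and a lone defector receives $\theta$ while the opponent receives $0$. A player whose payoff is below his aspiration may change action. Aspirations move slowly toward realized payoffs and are disturbed by rare trembles.

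Karandikar, Mookherjee, Ray and Vega-Redondo [5, Theorem 1] state that if $\sigma>\delta>0$ and $0\le\theta\ne\delta$, then the long run weight on mutual cooperation tends to one as first the trembles and then the speed of adjustment vanish. Their footnote 3 expressly admits $\theta>2\sigma$, where taking turns at exploitation pays more than cooperating. The present paper establishes the following (Theorems 1 and 2):

*Under the assumptions of* [5]*, the conclusion holds whenever $\theta\le2\sigma$. It can fail when $\theta$ is large.*

The theorem therefore cannot be proved at its stated strength, and the version proved here is narrower. It retains all the coordination and common interest games of [5], and every Prisoner's Dilemma satisfying the customary requirement that alternation not beat cooperation [1]. No assumption on inertia or trembles is added, and no result of [5] is taken as given.

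The model is recalled in Section 2 and the theorems are stated in Section 3. Section 4 explains the ideas, Section 5 credits earlier work, and Section 6 comments on the added hypothesis. The proofs are in Section 7.

## 2. THE MODEL

The game is

| | $C$ | $D$ |
|---|---|---|
| $C$ | $(\sigma,\sigma)$ | $(0,\theta)$ |
| $D$ | $(\theta,0)$ | $(\delta,\delta)$ |

with $\sigma>\delta>0$ and $0\le\theta\neq\delta$. A *profile* $a\in\{CC,CD,DC,DD\}$ lists player 1's action first, and $\pi(a)$ is its payoff vector. The *state* at date $t$ consists of a profile $a_t$ and aspirations $x_t=(\alpha_t,\beta_t)\in\Lambda^2$, where $\Lambda$ is a compact interval containing the payoffs.

### 2.1. The Model without Trembles

A player's *disappointment* is his aspiration minus his payoff. Independently of the opponent, a player with disappointment $y$ keeps his action with probability $p(y)$ and switches with probability $q(y)=1-p(y)$. The function $p$ is continuous and nonincreasing, and equals $1$ for $y\le0$. For some constants $\tilde p>0$ and $M$,

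$$\tilde p<p(y)<1\quad\text{and}\quad q(y)\le My\qquad\text{for } y>0 .$$

Aspirations follow

$$x_{t+1}=\lambda x_t+h\,\pi(a_t),\qquad h=1-\lambda\in(0,1). \tag{1}$$

Let $P$ be the transition kernel of this *untrembled process*. The four states $(a,\pi(a))$ are absorbing. Each is called a *pure strategy state* (pss) and is named by its profile.

### 2.2. The Model with Trembles

Now let each updated aspiration $\alpha$ be replaced, independently with probability $\eta$, by a draw from a density $g(\cdot\mid\alpha)$ on $\Lambda$. This density is continuous in $\alpha$ and positive on a neighborhood of $\alpha$ in $\Lambda$. The resulting kernel $P^\eta$ preserves continuous functions on a compact space, so it has an invariant distribution.

A *long run distribution* $\mu^*$ is any weak limit point, as $\eta\to0$ with $\lambda$ fixed, of invariant distributions of $P^\eta$. Our results hold for every choice of $\mu^*$, and so apply to the limit considered in [5].

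Let $Q$ be the one-step kernel when exactly one player, chosen by a fair coin, trembles.

**PROPOSITION 1.** *From every state the untrembled process converges almost surely to a pss. If $R$ is the kernel giving the law of this limit, then every long run distribution satisfies $\mu^*=\mu^*QR$.*

Thus $\mu^*$ is invariant for a chain on the four pss's. A step of that chain trembles one aspiration and then runs the untrembled process to its limit.

## 3. MAIN RESULTS

**THEOREM 1.** *If $\theta\le2\sigma$, then $\mu^*(CC)\to1$ as $\lambda\to1$.*

The next example meets every assumption of Section 2.

**THEOREM 2.** *Let $\sigma=2$, $\delta=1$, $\theta\ge10^{10}$, $\Lambda=[0,\theta]$, and $p(y)=\max\{1/2,\,1-y/2\}$ for $y\ge0$. Suppose that a tremble from aspiration $2$ exceeds $4$ with positive probability, as it does when $g$ is uniform on $\Lambda$. Then $\mu^*(CC)\to0$ as $\lambda\to1$.*

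## 4. INFORMAL DISCUSSION

(i) Actions change much faster than aspirations. Aspirations therefore follow *mean paths*, driven by the average payoff under a stationary distribution of the action chain. We need only three elementary facts about such distributions.

(ii) Once $CC$ is played with both aspirations below $\sigma$, it is played forever. Let $\psi=\min\{\theta,\delta\}$ be the payoff that $D$ guarantees, and suppose that $\psi\le\alpha<\sigma$ and $\delta<\beta<\sigma$. If $\alpha>\psi$, every stationary distribution gives weight to $CC$. If $\alpha=\psi$, every stationary distribution pays player 1 more than $\psi$, so $\alpha$ rises. No mean path can therefore visit this region and escape cooperation. This argument (Lemmas 1–3) treats $\theta>\delta$ and $\theta<\delta$ together. It replaces Lemmas 2, 4, 5, 7 and 8 of [5], with their coupling and frequency estimates.

(iii) The kernel $R$ involves an infinite horizon, so rare events matter. An aspiration falls well below $\psi$ only if its owner persists with $C$ through a long stretch of exploitation. The proof of Lemma 3 in [5] bounds the probability of one such fall, but does not count the opportunities for it, which may be exponentially numerous. Lemmas 4 and 5 do the counting. This is where $\theta\le2\sigma$ is used.

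(iv) When $\theta$ is very large, mutual exploitation keeps aspirations high for an exponentially long time, and the outcome is decided by the least improbable way of settling down. Cooperation requires both players to lower their aspirations, whereas permanent exploitation requires only one to do so. In the example of Theorem 2 the second route prevails, and Lemma 3 of [5] fails.

## 5. RELATED LITERATURE

Several ingredients come from [5]: the reduction to $QR$ and the identity behind it, the use of infinite runs, the special role of $\psi$, the accessibility of $CC$ at intermediate aspirations, and the picture of a barrier protecting cooperation. The division of the final argument into three transition estimates is also theirs.

Chasparis, Arapostathis and Shamma [2] give a corrected treatment of the reduction and extend it to many players and actions. No novelty is claimed for Proposition 1. Their efficiency theorem concerns games with payoff dominant profiles, which excludes the Prisoner's Dilemma.

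The closest work in method is that of Cho and Matsui [3]. They apply stochastic approximation to satisficing players whose aspirations are time averages of past payoffs, and find that cooperation emerges in the Prisoner's Dilemma exactly when the gain from defection is modest. Both the use of mean dynamics here and the warning about large temptations thus have a precedent. Their result concerns a different process and does not determine $\mu^*$. We know of no earlier counterexample within the model of [5].

Lemma 1 is an elementary case of the averaging method of stochastic approximation [6]; see [7] for constant steps and set-valued limits. Comparing the exponential costs of rival exits is the idea of Freidlin and Wentzell [4]. What we need from both is proved below.

## 6. EXTENSIONS AND CONCLUDING COMMENTS

(a) *Larger temptations.* Let $F$ and $\Delta$ be as in Section 7. If $\theta>2\sigma$, the smaller aspiration on a mean path is asymptotically at most $\theta/2$. Lemmas 4 and 5 then hold, by the same proofs, with $F(\Delta)+F(\theta/2-\sigma)$ in place of $F(\Delta)$. The conclusion of Theorem 1 therefore persists whenever this sum is less than $F(\delta)$.

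(b) *The exact boundary.* The constant $10^{10}$ reflects estimates chosen for brevity. We do not determine exactly which games with $\theta>2\sigma$, and which inertia functions, lead to cooperation.

## 7. PROOFS

For $y\ge0$ put

$$\Pi(y)=\prod_{t\ge0}p(\lambda^ty),\qquad F(y)=\int_0^y\frac{-\log p(v)}{v}\,dv .$$

Since $0<-\log p(v)\le Mv/\tilde p$ for $v>0$, the function $F$ is finite, continuous and strictly increasing. Comparing a monotone sum with its integral gives, uniformly for bounded $y$,

$$\Pi(y)=\exp\{-F(y)/h+O(1)\}. \tag{2}$$

If the current disappointments are at most $y_1$ and $y_2$, the untrembled process repeats the current profile forever with probability at least $\Pi(y_1)\Pi(y_2)$.

*Proof of Proposition 1.* Let $L$ be the length of $\Lambda$. From any state, the probability that the profile never changes is at least $c=\Pi(L)^2>0$. The probability that it first changes after more than $n$ dates is at most $2ML\lambda^n/h$. So the probability of any change after date $kn$ is at most

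$$(1-c)^k+2kML\lambda^n/h .$$

This proves convergence. It also shows that $P^tf\to Rf$ uniformly for continuous $f$. Both $P$ and $Q$ preserve continuity (for $Q$, use Scheffé's lemma), so $QRf$ is continuous.

Write $P^\eta=(1-\phi)P+\phi Q^\eta$, where $\phi=2\eta-\eta^2$ and $Q^\eta$ is the kernel conditional on at least one tremble. Then $Q^\eta\to Q$ uniformly in total variation. If $\mu^\eta$ is invariant for $P^\eta$, iterating $\mu^\eta=(1-\phi)\mu^\eta P+\phi\mu^\eta Q^\eta$ gives

$$\mu^\eta f=\mu^\eta Q^\eta\Big[\phi\sum_{t\ge0}(1-\phi)^tP^tf\Big].$$

The bracket tends uniformly to $Rf$ as $\eta\to0$. Hence $\mu^*f=\mu^*QRf$. ∎

From now on the process is untrembled, $h$ is small, and aspirations lie in $[0,W]^2$, where $W=\max\Lambda$. "W.h.p." means with probability tending to one as $h\to0$, uniformly over the initial states indicated. Write $\underline x=\min\{\alpha,\beta\}$ and $\overline x=\max\{\alpha,\beta\}$, and set

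$$\psi=\min\{\theta,\delta\},\qquad \Delta=\max\Big\{0,\frac{\theta+\delta}2-\sigma\Big\},\qquad H=\lfloor h^{-5/4}\rfloor .$$

The process is *locked at $a$* if $a$ is played and neither disappointment exceeds $h^2$. It then plays $a$ forever with probability at least $1-2M\sum_t\lambda^th^2=1-2Mh$. Any profile repeated $H$ times becomes locked, because $W\lambda^H\le h^2$.

Let $K_x$ be the transition matrix of profiles at aspirations $x$. It is continuous in $x$. For each $a$,

$$\xi_t(a)=\sum_{s<t}\big[\mathbf 1\{a_{s+1}=a\}-K_{x_s}(a_s,a)\big]$$

is a martingale with increments bounded by $1$. Call a sample path on dates $0,\dots,H$ *typical* if $|\xi_t(a)|\le h^{-3/4}$ for all $t\le H$ and all $a$. By Kolmogorov's inequality this has probability at least $1-4h^{1/4}$, from any state.

**LEMMA 1.** *Any sequence of typical paths with $h\to0$ has a subsequence along which $x_{\lfloor\tau/h\rfloor}$ converges, locally uniformly in $\tau\ge0$, to a Lipschitz function $x(\tau)$, called a* mean path. *There are probability vectors $m(\tau)$ such that, for almost every $\tau$,*

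$$\dot x=\sum_am_a\pi(a)-x,\qquad mK_x=m. \tag{3}$$

*If the paths never play $a$ while aspirations are in an open set $O$, then $m_a=0$ at almost every $\tau$ with $x(\tau)\in O$.*

*Proof.* Put $x^h(\tau)=x_{\lfloor\tau/h\rfloor}$ and $m^h_a(\tau)=\mathbf 1\{a_{\lfloor\tau/h\rfloor}=a\}$ for $\tau\le hH$, and note that $hH\to\infty$. By (1) and typicality,

$$x^h(\tau)-x^h(0)=\int_0^\tau\Big(\sum_am_a^h\pi(a)-x^h\Big)+O(h),\qquad \int_0^\tau\big(m^h-m^hK_{x^h}\big)=O(h^{1/4}).$$

Along a subsequence, $x^h$ converges locally uniformly (Arzelà–Ascoli) and $m^h$ converges weakly in $L^2$ on bounded intervals. Pass to the limit and differentiate to obtain (3). For the last claim, $m^h_a$ eventually vanishes on any compact interval on which $x\in O$. ∎

To show that all typical paths have some property for small $h$, we shall assume the contrary along a sequence $h\to0$ and examine the resulting mean path. The next lemma also holds with the players exchanged.

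**LEMMA 2.** *Let $\alpha>0$ and $mK_x=m$, and put $(v_1,v_2)=\sum_am_a\pi(a)$.*

(a) *If $\alpha>\psi$ and $\beta>\delta$, then $m_{CC}>0$.*

(b) *If $\alpha\le\psi$, then $m_{CD}=0$ and $v_1\ge\psi$. The inequality is strict if $\beta>\delta$.*

(c) $v_2\le\sigma+\Delta$.

*Proof.* (a) Any set of disappointed players may switch while the others stay. So $CD$ leads to $DD$, and player 2 can move the profile between $DD$ and $DC$. Player 1 is disappointed at one of these two profiles, and from there $CC$ is reached in one step. Thus $CC$ is accessible from every profile.

(b) Under $m$, player 1 switches equally often in the two directions:

$$m_{CC}\,q(\alpha-\sigma)+m_{CD}\,q(\alpha)=m_{DC}\,q(\alpha-\theta)+m_{DD}\,q(\alpha-\delta). \tag{4}$$

If $\alpha\le\psi$ the right side vanishes, so $m_{CD}=0$. The other three profiles pay player 1 at least $\psi$. As $\theta\ne\delta$, just one of them, $DD$ or $DC$, pays exactly $\psi$. If $\beta>\delta$, player 2 is disappointed there, so $m$ is not concentrated on it.

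(c) By (4) and the monotonicity of $q$, we have $m_{CD}\le m_{DC}+m_{DD}$, and hence $m_{CD}\le1/2$. Therefore

$$v_2-\sigma\le(\theta-\sigma)m_{CD}-(\sigma-\delta)(m_{DC}+m_{DD})\le(\theta+\delta-2\sigma)m_{CD}\le\Delta .\qquad∎$$

If $\theta>0$, parts (b) and (c) and equation (3) show that every mean path with $\underline x(0)>0$ satisfies

$$\underline x(\tau)\ge\psi-(\psi-\underline x(0))^+e^{-\tau}>0,\qquad \limsup_{\tau\to\infty}\overline x(\tau)\le\sigma+\Delta . \tag{5}$$

**LEMMA 3.** *Let $S=\{x:\ \underline x\ge\psi,\ \underline x>0,\ \delta<\overline x<\sigma\}$. A mean path obtained from paths that never lock at $CC$ does not meet $S$. Consequently, if the initial aspirations accumulate only in $S$ as $h\to0$, the process converges to $CC$ w.h.p.*

*Proof.* Suppose that $x(\tau_0)\in S$, with $\alpha(\tau_0)\le\beta(\tau_0)$. On a short interval beginning at $\tau_0$ we have $0<\alpha<\sigma$ and $\delta<\beta<\sigma$. A play of $CC$ at such aspirations is locked, so $m_{CC}=0$ almost everywhere on the interval. Lemma 2(a) gives $\alpha\le\psi$ throughout the interval, and then Lemma 2(b) gives $\dot\alpha>0$ almost everywhere on it. This contradicts $\alpha(\tau_0)\ge\psi$. ∎

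The next two lemmas control the infinite horizon.

**LEMMA 4.** *Let $0<\theta\le2\sigma$, $\varepsilon>0$ and $\kappa>F(\Delta)$. For small $h$, from any state with $\underline x\ge\varepsilon$, the process locks at $CC$ or $DD$ within $2H$ dates with probability at least $e^{-\kappa/h}$.*

*Proof.* Choose $\gamma>0$ with $F(\Delta+\gamma)+F(\gamma)<\kappa$. We claim that every typical path at some date either

- plays $CC$ with $\overline x<\sigma+\Delta+\gamma$ and $\underline x<\sigma+\gamma$, or
- plays $DD$ with $\overline x<\delta+\gamma$.

From the first such date the profile is repeated forever with probability at least $\Pi(\Delta+\gamma)\Pi(\gamma)$, so the claim and (2) prove the lemma.

If the claim fails, take a mean path. Since $\theta\le2\sigma$, equation (3) gives $\limsup(\alpha+\beta)\le2\sigma$. Together with (5), this shows that the inequalities in the first alternative eventually hold. From then on $m_{CC}=0$ almost everywhere.

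At such times, $\beta>\delta$ implies $\alpha\le\psi$ and $m_{CD}=0$ by Lemma 2, and so $\dot\beta\le\delta-\beta$. The same holds for $\alpha$. Hence eventually $\overline x<\delta+\gamma$, and $m_{DD}=0$ as well. But $CD$ and $DC$ both lead to $DD$ with positive probability, because $\underline x>0$. This contradicts $mK_x=m$. ∎

**LEMMA 5.** *Let $0<\theta\le2\sigma$, and let $0<\varepsilon<u\le\psi$ satisfy $F(u)-F(\varepsilon)>F(\Delta)$. From states with $\underline x\ge u$, w.h.p. $\underline x_t\ge\varepsilon$ for all $t$.*

*Proof.* Say that player 1 starts a *fall* at date $t$ if $\alpha_t\ge u$ and his aspiration then stays below $u$ until it is below $\varepsilon$. He must keep playing $C$ during a fall. Indeed, if he played $D$ with $\alpha<u$, he would remain satisfied, and $\alpha$ would rise, for as long as $\alpha<u$.

For each $j\ge0$ with $\lambda^{j+1}u\ge\varepsilon$, consider the first play from date $t$ on that takes $\alpha$ below $\lambda^ju$. It is a play of $CD$, the only profile paying him less than $u$, and his disappointment is at least $\lambda^ju$. It leaves $\alpha\ge\lambda^{j+1}u\ge\varepsilon$. So these plays occur at distinct stopping times, and a fall requires him to keep $C$ after each. Given the history at $t$, a fall therefore has probability at most

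$$\prod_{j:\ \lambda^{j+1}u\ge\varepsilon}p(\lambda^ju)\le\frac{\Pi(u)}{\Pi(\varepsilon/\lambda)}=\exp\Big\{-\frac{F(u)-F(\varepsilon)+o(1)}h\Big\}. \tag{6}$$

Choose $\kappa$ strictly between $F(\Delta)$ and $F(u)-F(\varepsilon)$. Let $\zeta$ be the first date at which $\underline x<\varepsilon$ or the process is locked at $CC$ or $DD$. Lemma 4 gives $E\zeta\le2He^{\kappa/h}$.

If $\underline x_\zeta<\varepsilon$, some player started a fall before $\zeta$. Summing over players and dates, the probability of this is at most $2E\zeta$ times the bound (6), which tends to zero. Otherwise the process is locked at $\zeta$. It then w.h.p. keeps its profile forever, and $\underline x$ stays at least $\varepsilon$. ∎

*Proof of Theorem 1.* Since $\theta\le2\sigma$, we have $\Delta\le\delta/2$. Also, $\Delta>0$ forces $\theta>\sigma$ and $\psi=\delta$. So $\Delta<\psi$ whenever $\theta>0$.

We estimate three transitions of $QR$. The law of a tremble from a pss does not depend on $h$, so by bounded convergence we may fix the trembled aspiration $y$.

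*Step 1: The probability of moving from $DD$ to $CC$ stays bounded away from zero.* With positive probability $y\in(\delta,\sigma)$. Then $(\delta,y)\in S$, and Lemma 3 applies.

*Step 2: The probability of moving from $CD$ or $DC$ into $\{CC,DD\}$ stays bounded away from zero.* If $\theta=0$, let the defector tremble to $y\in(0,\sigma)$. With probability $q(y)$ he switches at once, and $CC$ is played forever.

If $\theta>0$, let the cooperator tremble to $y>0$. Choose $\varepsilon<u<\psi$ as in Lemma 5. By (5), typical paths reach $\underline x>u$. By Lemma 5, the limit w.h.p. has $\underline x\ge\varepsilon$, and so is $CC$ or $DD$.

*Step 3: The probability of leaving $CC$ tends to zero.* A downward tremble disappoints nobody. So start from $(\sigma,y)$ with $y>\sigma$, and put $b=(\delta+\sigma)/2$.

(i) Suppose $\theta=0$. The players always receive equal payoffs, so $\underline x_t\ge(\sigma/W)\,\overline x_t$ for all $t$. A limit other than $CC$ requires a first date with $\overline x\le b$. The aspirations at that date accumulate only in $S$, and Lemma 3 applies from there.

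(ii) Suppose $\theta>0$ and $\Delta=0$. Lemma 5 applies with $u=\psi$ and every $\varepsilon\in(0,\psi)$. Hence there are $\varepsilon(h)\to\psi$ such that w.h.p. $\underline x\ge\varepsilon(h)$ forever. A limit other than $CC$ must then be $DD$, and requires a first date with $\overline x\le b$. Again Lemma 3 applies from that date.

(iii) Suppose $\Delta>0$, so that $\theta>\sigma$ and $\psi=\delta$. We first claim that typical paths lock at $CC$ or enter

$$O=\{x:\ \underline x>\delta,\ b<\overline x<\theta\}.$$

Otherwise some mean path from $(\sigma,y)$ avoids both $O$ and $S$. By (5) it has $\underline x\ge\delta$, so avoiding $S$ keeps $\overline x\ge\sigma$. By (5) again, eventually $\overline x<\theta$. To avoid $O$, one aspiration must from then on be constantly $\delta$. This contradicts the strict inequality in Lemma 2(b).

We may therefore start in $O$. Aspirations then remain below $\theta$, so a lone defector never switches. Thus $CC$ can follow only $CC$ or a joint switch from $DD$, and by induction

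$$CC\text{ is played only when }\underline x>\delta. \tag{7}$$

We now extend the barrier $S$ by a curve that flows into it. For $\beta>\delta$ put

$$r(\beta)=\frac{q(\beta-\delta)}{q(\beta-\delta)+q(\beta)}>0 .$$

Let $f$ be the unique solution on $[b,W]$ of the linear equation

$$f'(\beta)=-\frac{\delta+(\theta-\delta)r(\beta)-f(\beta)}{\beta-\delta+\delta r(\beta)},\qquad f(b)=\delta. \tag{8}$$

Since $f'<0$ wherever $f\le\delta$, we have $f<\delta$ on $(b,W]$. The set $G=\{x:\overline x>b,\ \underline x>f(\overline x)\}$ therefore contains $O$.

By Lemma 5, with $u=\delta$ and $\varepsilon$ small, w.h.p. $\underline x\ge\varepsilon$ forever. A limit other than $CC$ must then be $DD$, and requires leaving $G$. So it suffices to show that typical paths lock at $CC$ when started from a state of first exit from $G$ with $\underline x\ge\varepsilon$.

Suppose not, and take a mean path. It avoids $S$ by Lemma 3, and it starts on the boundary of $G$ because steps are $O(h)$. Boundary points with $\overline x=b$ lie in $S$. Up to symmetry, the path therefore starts at $(f(\beta),\beta)$ with $\beta>b$ and $\varepsilon\le f(\beta)<\delta$.

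While $\alpha<\delta<\beta$, we have $m_{CC}=0$ by (7) and $m_{CD}=0$ by Lemma 2(b). Invariance then reads $m_{DD}\,q(\beta-\delta)=m_{DC}\,q(\beta)$, so $m_{DC}=r(\beta)$ and

$$\dot\alpha=\delta+(\theta-\delta)r(\beta)-\alpha,\qquad\dot\beta=-\big(\beta-\delta+\delta r(\beta)\big).$$

Thus $\beta$ falls at speed at least $b-\delta$ while it exceeds $b$, and $\alpha$, as a function of $\beta$, solves the differential equation in (8). The path follows the graph of $f$ to $(\delta,b)\in S$, a contradiction. This completes Step 3.

Under $\mu^*$, the flows into and out of any set of pss's are equal. Applied to $\{CC\}$, Steps 1 and 3 give $\mu^*(DD)\to0$. The flow into $\{CD,DC\}$ then tends to zero, so Step 2 gives $\mu^*(\{CD,DC\})\to0$. ∎

We turn to the counterexample. Call $CD$ and $DC$ *asymmetric*, and put $z_t=\alpha_t+\beta_t$.

**LEMMA 6.** *In the setting of Theorem 2, from any fixed state with $z_0>6$, the process converges to an asymmetric pss w.h.p.*

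*Proof.* First note that

$$\text{if }z_t\ge6,\text{ then }a_{t+1}\text{ is asymmetric with conditional probability at least }1/2. \tag{9}$$

Indeed, at $CC$ or $DD$ some player has disappointment at least $1$, so his next action is a fair coin toss. At an asymmetric profile the defector is satisfied, and the cooperator stays with probability at least $1/2$.

*The sum stays high for a long time.* Define $k$ by $\lambda^{-k}=3/2$, and let $V_t=(6/z_t)^k$. We always have $z_{t+1}\ge\lambda z_t$, so $V_{t+1}\le\frac32V_t$. If $a_t$ is asymmetric and $z_t\le\theta/4$, then $z_{t+1}\ge(1+3h)z_t\ge\lambda^{-2}z_t$, so $V_{t+1}\le\frac49V_t$.

Let $\mathcal F_t$ be the history at date $t$; it determines $z_{t+1}$. When $z_t\ge6$,

$$E[V_{t+2}\mid\mathcal F_t]\le V_{t+1}+\tfrac32(24/\theta)^k .$$

For $z_{t+1}\le\theta/4$ this follows from (9) and $\frac12(\frac32+\frac49)<1$. For $z_{t+1}>\theta/4$ the last term alone bounds $V_{t+2}$.

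Let $\zeta$ be the first date with $z<6$. Since $V_\zeta>1$, summing up to $\zeta$ gives

$$\operatorname{Prob}(\zeta\le n)\le E\,V_{n\wedge\zeta}\le\tfrac32(6/z_0)^k+\tfrac32\,n\,(24/\theta)^k=o(1)+n\,e^{-B/h+O(1)}, \tag{10}$$

where $B=\log(3/2)\log(\theta/24)$.

*An asymmetric profile locks sooner.* Suppose that $CD$ is played, and count dates from that play. Let $\nu$ be the first date with $\alpha<2$, and let $N=\lceil(\log\theta)/h\rceil$. As long as player 2 keeps playing $D$, we have $\alpha_t<1+\theta\lambda^t$. So $\nu\le N$ unless player 2 switches first.

Put $w_t=1$ at $CD$ and $w_t=1/2$ at $DD$, but put $w_t=0$ from player 2's first play of $C$ onward. If $t<\nu$ and $w_t>0$, player 1's next action is a fair coin toss, and player 2 independently keeps $D$ with probability at least $w_t$. Hence $E[w_{t+1}\mid\mathcal F_t]\ge\frac34w_t$ for $t<\nu$, which gives $E\,w_{N\wedge\nu}\ge(3/4)^N$.

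With at least this probability, then, $\nu\le N$ and player 2 plays $D$ through date $\nu$. Given this, player 1 plays $C$ at date $\nu$ with probability at least $1/2$, because $\alpha_\nu$ is determined before that action is drawn. Thereafter $CD$ is repeated forever with probability at least $\Pi(2)$.

By (9) and symmetry, from any state with $z\ge6$ an asymmetric profile therefore locks within $2H$ dates with probability at least

$$\rho=\tfrac14(3/4)^N\,\Pi(2)=e^{-A/h+O(1)},\qquad A=\log(4/3)\log\theta+F(2).$$

*Comparison.* On $[0,1]$ we have $-\log p(v)\le v\log2$, so $F(2)\le\log2+(\log2)^2<1.2$. For $\theta\ge10^{10}$,

$$B-A=\log(9/8)\log\theta-\log(3/2)\log24-F(2)>2.7-1.3-1.2>0 .$$

Take $A<\kappa<B$ and $n=\lceil e^{\kappa/h}\rceil$. The probability of no asymmetric lock by date $n$ is at most

$$\operatorname{Prob}(\zeta\le n)+(1-\rho)^{\lfloor n/(2H)\rfloor}.$$

The first term tends to zero by (10), and the second because $\kappa>A$. Once locked, the profile persists w.h.p. ∎

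*Proof of Theorem 2.* From $CC$, a tremble to $y>4$ gives $z_0>6$. By Lemma 6 and bounded convergence, the probability under $QR$ of moving from $CC$ into $\{CD,DC\}$ stays bounded away from zero.

At an asymmetric pss, a tremble of the defector leaves both players satisfied, while a tremble of the cooperator gives $z_0\ge\theta$. By Lemma 6, the probability of leaving $\{CD,DC\}$ tends to zero. The flows into and out of this set are equal under $\mu^*$, so $\mu^*(CC)\to0$. ∎
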